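# Universality of the Degree-Preserving Nearest Singular Matrix Polynomial Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a real $n\times n$ matrix polynomial, we consider the problem of finding the nearest singular one when no entry may increase in degree. We prove that the feasible sets of this problem are universal. Every real algebraic set defined over $\mathbb Q$ occurs in one of them, locally and up to a smooth factor, with $n$ linear in the length of a program for its equations. This holds for pencils whose zero entries stay zero, and also for matrix polynomials of degree $O(n^2)$ with no zero entries. In both classes, the Hölder exponent relating the distance to the smallest singular value of the block Toeplitz embedding can be exponential in $n$, whereas for unconstrained pencils it is exactly $n$. For suitable degree patterns in both classes there are open sets of inputs on which the usual kernel formulation has no Lagrange multipliers at the optimum and the sum of squares hierarchy does not converge finitely. For pencils, deciding whether the distance is at most a given bound is $\exists\mathbb R$-complete.

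## 1. Introduction

A matrix polynomial with inexact coefficients is almost never singular, even when the model behind it is. The useful question is how far it lies from a singular one. The answer depends on which coefficients may change, and the degree of each entry is often part of the model.

Giesbrecht, Haraldson and Labahn (2017, Problem 2.2) formulate the problem accordingly. In the singular case, given $A\in\mathbb R[t]^{n\times n}$, one seeks
$$
\delta(A)=\min\{\|\Delta A\| : \det(A+\Delta A)\equiv 0,\ \deg\Delta A_{ij}\le\deg A_{ij}\text{ for all }i,j\}.
$$
Here $\|\cdot\|$ is the Frobenius norm of the coefficients, perturbations are real, and $\deg 0=-\infty$. They bound $\delta(A)$ from below using the smallest singular value $\sigma(A)$ of a block Toeplitz matrix, the $\mathbb R$-embedding of $A$. They then compute local minimizers by applying Newton's method to a Lagrangian.

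In this paper we ask what the *entrywise* degree bounds do to the geometry of the problem. The constraint looks mild: it never ties two coefficients together and never fixes a non-zero one. We show that it nevertheless allows the single identity $\det\equiv0$ to encode any system of integer polynomial equations (Theorem 3.2). One construction uses pencils with zero entries. A second uses degrees $O(n^2)$ and no zero entries, so the phenomenon does not depend on the convention for $\deg 0$.

There are three consequences, each for suitably chosen degree patterns.

* An inequality $\delta(A)^\alpha\le C\sigma(A)$ can require $\alpha\ge2^{\Omega(n)}$. There are also pencils with bounded coefficients for which $\delta(A)\ge1$ while $\sigma(A)$ is doubly exponentially small (Theorem 4.1).
* On an open set of inputs, the nearest singular matrix polynomial is unique but has no Lagrange multipliers, and no sum of squares relaxation is exact (Theorem 4.2).
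* For pencils, deciding $\delta(A)\le\varepsilon$ is complete for $\exists\mathbb R$, the existential theory of the reals. Hardness persists under a gap of order $2^{n^c}$ for any fixed $c$ (Theorem 5.2).

### 1.1. Previous research

The distance to singularity of a pencil was studied by Byers, He and Mehrmann (1998). Numerical methods include those of Guglielmi, Lubich and Mehrmann (2017) and of Gnazzo and Guglielmi (2023), the latter allowing sparsity constraints.

The geometry is well understood when one degree bound $d$ applies to all entries. Over $\mathbb C$, the matrix polynomials of deficient rank at most $r$ form the closures of $rd+1$ explicit families (Dmytryshyn and Dopico, 2016). Das et al. (2026) base an approximation method on parametrizations of these families.

For entrywise bounds, the introduction of Giesbrecht et al. (2017) states that regularity holds generically, and infers finite convergence of the sum of squares hierarchy from Nie (2014). Theorem 4.2 shows that both statements need a hypothesis on the degree pattern. Cifuentes (2021) proves, under a non-degeneracy assumption, that a semidefinite relaxation for structured rank deficiency is exact at small noise. The obstruction we use, that non-negative functions on a singular curve need not be sums of squares, is well known (Scheiderer, 2000).

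Universality theorems go back to Mnëv (1988); see also Vakil (2006). Lemma 3.3 is a version of the classical von Staudt construction on which they rest. In matrix language, Mnëv's theorem concerns constant matrices of rank three with prescribed zeros. Buss, Frandsen and Shallit (1999) prove $\exists\mathbb R$-completeness of singularity for matrices containing fixed constants and repeated variables. Our problem offers neither a large rank drop nor such constants and repetitions, and the work lies in doing without them. Our use of leading coefficients in Section 3.4 is related to the incidence conditions on flags of Billey and Vakil (2008).

### 1.2. Outline

Section 2 fixes notation and treats the well-behaved cases. Section 3 proves universality. Section 4 applies it to the $\mathbb R$-embedding and to optimality conditions, and Section 5 to complexity. We close with some open questions.

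## 2. Preliminaries and Geometry

**Definition 2.1.** A *degree pattern* is an $n\times n$ array $D=(d_{ij})$ with entries in $\{-\infty,0,1,\dots\}$. We write $\mathcal P_D$ for the space of real matrix polynomials with $\deg A_{ij}\le d_{ij}$, and $\mathcal S_D$ for its singular members. A member of $\mathcal P_D$ is *full* if every coefficient allowed by $D$ is non-zero.

For $A\in\mathcal P_D$ let $\delta_D(A)=\operatorname{dist}(A,\mathcal S_D)$. Then $\delta(A)\ge\delta_D(A)$, with equality when $A$ is full. Full inputs form a dense open subset of $\mathcal P_D$, and for them preserving degrees is the same as preserving supports.

If $A$ has degree $d$, its $\mathbb R$-embedding is the matrix of $b\mapsto Ab$ on vectors of degree at most $nd$. Thus
$$
\sigma(A)=\min\{\|Ab\| : b\in\mathbb R[t]^n,\ \deg b\le nd,\ \|b\|=1\}.
$$
Let $\delta_u(A)$ be the distance to singularity when all real perturbations of degree at most $d$ are allowed. By Giesbrecht et al. (2017, Lemma 2.7),
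$$
\sigma(A)/\sqrt{nd+1}\le\delta_u(A)\le\delta(A).
$$

In computations, singularity is expressed through a kernel vector.

**Problem 2.2 (Kernel formulation).** Let $A\in\mathcal P_D$ be full. Let $\mathcal B\subset\mathbb R[t]^n$ be defined by entrywise degree bounds, and let $\nu$ be a linear form on $\mathcal B$ or $\nu(b)=\|b\|^2$. Minimize $f=\|Z-A\|^2$ over $(Z,b)\in\mathcal P_D\times\mathcal B$, subject to $Zb=0$ and $\nu(b)=1$.

For comparison with our main results, we first show that $\sigma$ controls the distance with exponent $n$ for constant matrices and for unconstrained pencils.

**Proposition 2.3.** *Let $\|A\|\le1$.*

*(a) If $\deg A=0$, then $\sigma(A)\ge(\delta(A)/\sqrt n)^n$.*

*(b) If $\deg A=1$, then $\sigma(A)\ge n^{-1/2}(\delta_u(A)/4)^n$. The exponent $n$ cannot be lowered.*

*Proof.* We may assume that $A$ is non-singular.

(a) Choose $n$ non-zero entries in distinct rows and columns, and let $\rho<\delta(A)/\sqrt n$. Changing each of them by at most $\rho$ never gives a singular matrix. Hence the $2^n$ determinants obtained from the changes $\pm\rho$ have the same sign. Their mean is $\det A$, and their mean weighted by the product of the signs is $\pm\rho^n$. So $\rho^n\le|\det A|\le\sigma(A)$.

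(b) The real generalized Schur form of $A$ is block triangular with diagonal blocks of size at most two (Golub and Van Loan, 2013, Section 7.7). Triangularizing each block unitarily over $\mathbb C$ gives $\det A=\ell_1\cdots\ell_n$, up to a factor of modulus one.

We claim that $\|\ell_i\|\ge\delta_u(A)$. This is clear for a block of size one. If $\ell_i$ is the first diagonal entry of a $2\times2$ block $B$, then $\|Bz\|=\|\ell_i\|$ for a constant complex unit vector $z$. Since $B$ is real, $\min\|Bz\|$ is attained at a real unit vector, and for that vector $B-Bzz^T$ is real and singular. The second diagonal entry is handled by transposition.

The Mahler measure $\mathsf M$ is multiplicative and satisfies $2^{-\deg g}\|g\|\le\mathsf M(g)\le\|g\|$. Also $\mathsf M(\ell_i)\ge\|\ell_i\|/\sqrt2$. Take $b$ attaining $\sigma(A)$, and an entry with $\|b_j\|\ge n^{-1/2}$. On the unit circle $\|\operatorname{adj}A(z)\|_2\le2^{(n-1)/2}$. From $\det(A)\,b=\operatorname{adj}(A)Ab$ we get
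$$
(\delta_u(A)/\sqrt2)^n\,2^{-n}n^{-1/2}\le\mathsf M(\det(A)\,b_j)\le2^{(n-1)/2}\sigma(A),
$$
which gives the bound.

For sharpness take $\tau I+tJ$, where $J$ is the upper shift, and rescale. Its constant coefficient gives $\delta_u\ge\tau$. The vector $(t^{n-1},-\tau t^{n-2},\dots,(-\tau)^{n-1})^T$ gives $\sigma\le\tau^n$. ∎

## 3. Universal Degree Patterns

### 3.1. Programs

**Definition 3.1.** A *program* of length $s$ with inputs $x=(x_1,\dots,x_p)$ is a list of $s$ instructions. An instruction either introduces a *value* or imposes an *equation* between two values introduced by different instructions. A value is an input (each is introduced once), the constant $1$, or the sum or product of two earlier values, not necessarily distinct. We write $F(x)$ for the vector of differences of the two sides of the equations, and $X=\{x\in\mathbb R^p:F(x)=0\}$.

Every integer polynomial system can be written this way, by moving negative terms across and adding $1$ to both sides.

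**Theorem 3.2 (Universality).** *For every program of length $s$ there is an $n\times n$ degree pattern $D$, with $n=O(s)$, of each of the following kinds:*

*(I) all $d_{ij}\in\{-\infty,0,1\}$;*

*(II) all $d_{ij}$ satisfy $0\le d_{ij}\le4n^2$.*

*Associated with it are an open set $\Omega\subset\mathcal P_D$, an open set $\mathcal O\subset\mathbb R^p\times\mathbb R^l$ projecting onto $\mathbb R^p$, and rational maps without poles*
$$
\Phi:\mathcal O\to\Omega,\qquad\Psi:\Omega\to\mathbb R^p\times\mathbb R^l,\qquad b:\mathcal O\to\mathbb R[t]^n,
$$
*with the following properties.*

*(a) $\Psi\circ\Phi$ is the identity, and*
$$
\mathcal S_D\cap\Omega=\{\Phi(x,\omega):(x,\omega)\in\mathcal O,\ x\in X\}.
$$

*(b) Every member of $\Omega$ has rank at least $n-1$. The entries of $b(x,\omega)$ have no common factor. Their degrees do not depend on $(x,\omega)$ and are at most $n\deg\Phi(x,\omega)$. On each compact subset of $\mathcal O$ there is a constant $C$ with $\|\Phi(x,\omega)b(x,\omega)\|\le C\|F(x)\|$.*

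*(c) For kind (I), $\dim\mathcal P_D\le6n$, and there is an $\omega_0$ such that $Z(x)=\Phi(x,\omega_0)$ is defined for all $x$. Each coefficient of $Z(x)$ is $0$, $\pm1$, or plus or minus a value of the program. The open unit ball about $Z(x)$ in $\mathcal P_D$ lies in $\Omega$, and $\sigma(Z(x))\le\|F(x)\|$. Both $D$ and this description of $Z$ are computable in polynomial time.*

By (a), $\Phi$ is an analytic embedding which identifies $\mathcal S_D\cap\Omega$ with an open subset of $X\times\mathbb R^l$. The proof occupies the rest of this section.

### 3.2. Configurations of Vectors

We first replace the program by linear dependencies among vectors in $\mathbb R^3$. Put
$$
H(\xi)=(\xi,0,1),\quad V(\xi)=(0,\xi,1),\quad P(\xi,\eta)=(\xi,\eta,1),\quad S(\eta)=(-\eta,1,0).
$$
The *pivot* of a vector of type $H$, $V$ or $P$ is its third coordinate. For type $S$ it is the second.

We build a list $y_1^0(x),\dots,y_N^0(x)$, starting with the standard basis $e_1,e_2,e_3$. Next come
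$$
y_4^0=V(1)=e_2+e_3,\qquad y_5^0=S(1)=-e_1+e_2,
$$
and $H(x_i)=x_ie_1+e_3$ for each input. For each further value $\zeta$ we append at most three vectors, ending with $H(\zeta)$, using the identities
$$
\begin{aligned}
H(1)&=e_1+e_3&&=V(1)-S(1),\\
V(\xi)&=\xi e_2+e_3&&=H(\xi)+\xi S(1),\\
P(\xi,\eta)&=H(\xi)+\eta e_2&&=V(\eta)+\xi e_1,\\
H(\xi+\eta)&=(\xi+\eta)e_1+e_3&&=P(\xi,\eta)-\eta S(1),\\
S(\eta)&=-\eta e_1+e_2&&=V(1)-H(\eta),\\
H(\xi\eta)&=\xi\eta\,e_1+e_3&&=V(\xi)-\xi S(\eta).
\end{aligned}\tag{3.1}
$$
In each line, for all real $\xi,\eta$, the two pairs of vectors on the right span two distinct planes.

Every expression $y_u^0=\alpha^0y_v^0+\beta^0y_w^0$ used above is recorded as a *triple* $(u,v,w)$. An equation $\xi=\eta$ is recorded as the triple of indices of $(H(\xi),H(\eta),e_2)$, with $\alpha^0=1$ and $\beta^0=0$. This gives triples $T_1,\dots,T_m$, with $N,m=O(s)$.

In each triple the indices are distinct, $u\ge4$, and $y_v^0,y_w^0$ are independent for all $x$. Moreover
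$$
y_u^0-\alpha_j^0y_v^0-\beta_j^0y_w^0=\begin{cases}F_i(x)e_1&\text{if $T_j$ records the $i$th equation},\\0&\text{otherwise.}\end{cases}\tag{3.2}
$$
In the first case $\det(y_u^0,y_v^0,y_w^0)=\pm F_i(x)$.

A *configuration* is a list $Y=(y_1,\dots,y_N)$ in $\mathbb R^3$ beginning with $e_1,e_2,e_3$. Let $\mathcal U$ be the open set of configurations in which $y_{4,2}$, $y_{5,1}$ and the pivot coordinates of $y_4,\dots,y_N$ are non-zero. For non-zero parameters $\theta=(\gamma_1,\gamma_2,\lambda_4,\dots,\lambda_N)$, define $Y(x,\theta)\in\mathcal U$ by
$$
y_v=\lambda_v\Gamma y_v^0(x),\qquad\Gamma=\operatorname{diag}(\gamma_1,\gamma_2,1),
$$
where $(\lambda_1,\lambda_2,\lambda_3)=(1/\gamma_1,1/\gamma_2,1)$.

**Lemma 3.3.** *The map $(x,\theta)\mapsto Y(x,\theta)$ has a rational left inverse without poles on $\mathcal U$. All triples of $Y\in\mathcal U$ are linearly dependent if and only if $Y=Y(x,\theta)$ with $x\in X$.*

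*Proof.* Given $Y\in\mathcal U$, put $\gamma_2=y_{4,2}/y_{4,3}$ and $\gamma_1=-\gamma_2y_{5,1}/y_{5,2}$. For $v\ge4$ let $\lambda_v$ be the pivot coordinate of $\Gamma^{-1}y_v$. Set $y_v'=\lambda_v^{-1}\Gamma^{-1}y_v$, and let $x_i$ be the first coordinate of the vector $y_v'$ belonging to the $i$th input. This is the left inverse.

Suppose all triples are dependent. The initial triples give $y_v'=y_v^0(x)$ for $v=4,5$ and for the inputs. By induction, each later $y_v'$ lies in the two distinct planes of its line of (3.1). Since it has pivot $1$, it equals $y_v^0(x)$. The equation triples then give $F(x)=0$. The converse follows from (3.2). ∎

### 3.3. Pencils

The variable $t$ serves two purposes here. It supplies three linearly independent polynomials to act as $e_1,e_2,e_3$, and it keeps the $m$ dependency conditions apart by degree.

*Proof of Theorem 3.2 for kind (I).* We describe the rows of $A$ as linear equations in the unknowns $b_1,\dots,b_N,c_1,\dots,c_{3m-3}$. Each symbol $\ell_i,\ell_i'$ below is an entry of degree at most one. Every other named coefficient is an entry of degree at most zero, and all remaining entries have $d_{ij}=-\infty$.

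The first $N-1$ rows are
$$
a_2b_2=\ell_2b_1,\qquad a_3b_3=\ell_3b_2,\qquad a_vb_v=z_{v1}b_1+z_{v2}b_2+z_{v3}b_3\quad(4\le v\le N).
$$
For $T_j=(u,v,w)$ write $g_j=\kappa_jb_u-\alpha_jb_v-\beta_jb_w$. The remaining rows, for $1\le i\le3m-2$, are
$$
a_i'c_i=\ell_i'c_{i-1}+\begin{cases}g_j&\text{if }i=3j-2,\\0&\text{otherwise,}\end{cases}
$$
where the terms in $c_0$ and $c_{3m-2}$ are omitted. The matrix is square of size $n=N+3m-3$, with at most six coefficients in each row.

Put $y_v=(z_{v1},z_{v2},z_{v3})/a_v$ for $v\ge4$. Let $\Omega$ be the set where all $a_v,a_i',\kappa_j$ are non-zero, all $\ell_i,\ell_i'$ have degree exactly one, and $Y\in\mathcal U$.

Let $A\in\Omega$. Once we set $b_1=1$, the first $n-1$ rows determine all other unknowns as polynomials. In particular the rank is at least $n-1$. The polynomials $b_1,b_2,b_3$ have degrees $0,1,2$, and $b_v$ has coordinate vector $y_v$ in this basis. The last row becomes
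$$
\sum_{j=1}^mq_jg_j=0,\qquad q_j=\prod_{i=3j-2}^{3m-3}\frac{\ell_{i+1}'}{a_i'}.
$$
Here $\deg q_j=3(m-j)$ and $\deg g_j\le2$. The first non-zero summand would have larger degree than all later ones. So $A$ is singular if and only if every $g_j$ vanishes, that is,
$$
\kappa_jy_u=\alpha_jy_v+\beta_jy_w\qquad\text{for every }T_j=(u,v,w).\tag{3.3}
$$

Let $\omega$ consist of $\theta$ and all $a_v,a_i',\kappa_j,\ell_i,\ell_i'$, subject to the non-vanishing conditions above, and let $\mathcal O$ consist of all pairs $(x,\omega)$. Define $\Phi(x,\omega)$ by
$$
Y=Y(x,\theta),\qquad\alpha_j=\kappa_j\lambda_u\alpha_j^0(x)/\lambda_v,\qquad\beta_j=\kappa_j\lambda_u\beta_j^0(x)/\lambda_w.
$$
The map $\Psi$ recovers $(x,\theta)$ by Lemma 3.3 and reads off the other parameters.

If (3.3) holds, then $Y=Y(x,\theta)$ with $x\in X$. Since $y_v,y_w$ are independent, (3.2) forces the stated values of $\alpha_j,\beta_j$. Conversely, these values satisfy (3.3) when $x\in X$. This proves (a).

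For (b) take $b(x,\omega)=(b_1,\dots,b_N,0,\dots,0)^T$. We have $b_1=1$, and for $v\ge4$ the degree of $b_v$ is fixed by the position of its pivot. By (3.2), the product $\Phi b$ has one entry $\pm\kappa_j\lambda_u\gamma_1F_i(x)$ for each equation and is otherwise zero.

For (c), set all scalar parameters to $1$ and all $\ell_i,\ell_i'$ to $t$. The set $\Omega$ is defined by the non-vanishing of certain coefficients, and in $Z(x)$ these equal $\pm1$. Finally, $\|Z(x)b\|=\|F(x)\|$ and $\|b\|\ge1$. ∎

### 3.4. Patterns Without Zero Entries

When every constant coefficient is free, we store the configuration in the higher coefficients instead.

*Proof of Theorem 3.2 for kind (II).* Let $n=N+m+1$ and $K=2n$, and consider
$$
A=\begin{pmatrix}M&C\\R&Q\\\epsilon&\rho\end{pmatrix},
$$
with block rows of sizes $N,m,1$ and block columns of sizes $N+1,m$. The degree bounds are as follows.

* Every entry of $M=M_0+tM_1+t^2M_2$ has bound $2$.
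* The diagonal entry $h_j$ of $Q$ has bound $(m+j)K$. The other entries of $Q$, and all entries of $C,\epsilon,\rho$, have bound $0$.
* Row $r_j$ of $R$ has bound $2$ in column $N+1$ and in the columns $i\le3$ with $i\notin T_j$. It has bound $0$ in the columns $i\ge4$ with $i\in T_j$, and bound $1$ elsewhere.

Our first requirement on $\Omega$ is that all maximal minors of $M_2$ be non-zero and that $M(z)$ have rank $N$ for every $z\in\mathbb C$. Equivalently, the signed maximal minors of $M$ all have degree $2N$ and have no common factor. This is an open condition. Let $\hat b$ be the vector of these minors, so that $M\hat b=0$.

Let $G$ consist of the first $N$ columns of $M_2$, and put $\bar M=G^{-1}M$. For $4\le v\le N$, let $y_v$ be the first three entries of column $v$ of $\bar M_1$. Let $c_j\in\mathbb R^3$ be the coefficient of $t^2$ in the first three entries of $r_j$. The remaining requirements on $\Omega$ are that $Y\in\mathcal U$ and, for every $T_j=(u,v,w)$,
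$$
c_j\cdot(y_v\times y_w)\ne0,\qquad\rho_j\ne0,\qquad\deg h_j=(m+j)K.
$$

Let $A\in\Omega$. We use a standard property of minimal bases (Forney, 1975). If a polynomial row $r$ satisfies $r\hat b=0$, then $r=q\bar M$ for a rational row $q$. Since $\bar M(z)$ always has full row rank, $q$ has no poles. Since $\bar M_2$ has full row rank, $\deg r=\deg q+2$. Thus $q$ is constant when $\deg r\le2$, and $r=0$ when $r$ is constant.

*Step 1: $A$ is singular if and only if $\epsilon=0$ and $R\hat b=0$.* These conditions are sufficient, because $(\hat b,0)$ is then a kernel vector. For necessity, expand the determinant in the diagonal entries of $Q$:
$$
\det A=\sum_{J\subseteq\{1,\dots,m\}}p_J\prod_{j\notin J}h_j.
$$
Up to sign, $p_J$ is a minor of the matrix obtained by setting all $h_j$ to zero, so $\deg p_J<K$.

The sum $\sum_{j\in J}\deg h_j$ increases by at least $K$ at each step of the list $\emptyset,\{1\},\dots,\{m\}$. For $|J|\ge2$ it exceeds all of these by at least $K$. The first non-zero term in the list would therefore have larger degree than every other term. So $\det A=0$ forces all terms in the list to vanish.

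Now $p_\emptyset=\pm\epsilon\hat b$, which gives $\epsilon=0$. It follows that $p_{\{j\}}=\pm\rho_jr_j\hat b$, which gives $R\hat b=0$.

The same expansion applies after deleting the last row and column $N+1$. Its dominant term is $\pm\hat b_{N+1}\prod h_j\ne0$, so every member of $\Omega$ has rank at least $n-1$.

*Step 2: the parametrization.* Suppose $r_j\hat b=0$. Then $r_j=q\bar M$ with $q$ constant. The coefficient of $t^2$ in column $i\le N$ is $q_i$, so the degree bounds give $q=(c_j^T,0)$.

They also give $c_j\cdot y_i=0$ for all $i\in T_j$. For $i\le3$ this is the vanishing of a coefficient of $t^2$, and for $i\ge4$ it is the vanishing of a coefficient of $t$. Since $c_j\ne0$, the triple is dependent, and $c_j=\kappa_j\,y_v\times y_w$ for a scalar $\kappa_j$.

Let $\omega$ consist of $\theta$, $G$, the $\kappa_j$, the blocks $C,Q,\rho$, and all coefficients of $\bar M$ other than $Y$ and the identity block of $\bar M_2$. Define $\Phi(x,\omega)$ by $Y=Y(x,\theta)$, $M=G\bar M$, $\epsilon=0$ and
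$$
c_j=\kappa_j\,y_v\times y_w,\qquad r_j=(c_j^T,0)\bar M-t\,(c_j\cdot y_u)\,\mathbf e_u^T,
$$
where $\mathbf e_u$ is the $u$th unit vector in $\mathbb R^{N+1}$. This row obeys its degree bounds for every $x$.

Let $\mathcal O$ be the set where $\Phi$ is defined and lies in $\Omega$. The map $\Psi$ recovers the parameters from Lemma 3.3 and from $\kappa_j=c_j\cdot(y_v\times y_w)/\|y_v\times y_w\|^2$.

We have $r_j\hat b=-t\kappa_j\det(y_u,y_v,y_w)\hat b_u$, which is zero or a multiple of some $F_i(x)$. Together with Step 1, Lemma 3.3 and the preceding paragraphs, this proves (a). It also proves (b), with $b=(\hat b,0)$.

*Step 3: $\mathcal O$ projects onto $\mathbb R^p$.* Given $x$, let $\tilde Y$ be the $N\times N$ matrix with $y_v^0(x)$ at the top of column $v\ge4$ and zeros elsewhere. It is strictly upper triangular. Hence
$$
\bar M=t^2(I\ \ 0)+t(\tilde Y\ \ 0)+(0\ \ I)
$$
has full row rank at every $z\ne0$. It also has full row rank at $z=0$ and in its leading coefficient.

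Full rank on the whole projective line persists under small perturbations. We may therefore give the last column of $\bar M_2$ small non-zero entries, which makes all its maximal minors non-zero. The other conditions on $\Omega$ are met by the choice of $\kappa_j,\rho_j,h_j$. ∎

## 4. Singular Values and Optimality Conditions

### 4.1. The $\mathbb R$-Embedding

**Theorem 4.1.** *Let $k\ge1$.*

*(a) There is a pattern $D$ of each kind, of size $O(k)$, with the following property. If $\delta(A)^\alpha\le C\sigma(A)$ for all full $A\in\mathcal P_D$ with $\|A\|\le1$, then $\alpha\ge2^k$.*

*(b) There is a pencil $A$ of size $O(k)$, with rational coefficients in $[-2,2]$, such that $\delta(A)\ge1$ and $\sigma(A)\le2^{-2^k}$.*

*Proof.* (a) Use repeated squaring to write a program for $x^{2^k}+1=1$, so that $X=\{0\}$. Fix $(0,\omega)\in\mathcal O$ and put
$$
A_\tau=\Phi(\tau,\omega)+\tau^{2^k}E.
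$$
For generic $E\in\mathcal P_D$ this is full for all small $\tau>0$. By Theorem 3.2(b), $\sigma(A_\tau)=O(\tau^{2^k})$.

A nearest singular point to $\Phi(\tau,\omega)$ lies within $O(\tau)$ of $\Phi(0,\omega)$, and hence in $\Omega$. The first coordinate $\Psi_1$ vanishes at that point and equals $\tau$ at $\Phi(\tau,\omega)$. Since $\Psi_1$ is locally Lipschitz, $\delta(A_\tau)\ge c\tau$ for some $c>0$ and all small $\tau$. Rescale by a constant and let $\tau\to0$.

(b) Use the equations $h+h=1$ and $h^{2^k}+1=1$, and take $A=Z(1/2)$. Here $X$ is empty, so $\Omega$ contains no singular pencil. Both bounds follow from Theorem 3.2(c). ∎

By Proposition 2.3(b), the pencils in part (b) have $\delta_u(A)\le2^{-2^{\Omega(k)}}$. Preserving entry degrees can thus increase the distance by a doubly exponential factor, even for bounded coefficients.

### 4.2. Lagrange Multipliers and Sums of Squares

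Write the constraints of Problem 2.2 as scalar equations $\chi_i=0$. Let $g=R_0-\|Z\|^2-\|b\|^2$ be the customary ball constraint. The sum of squares bound of order $k$ is the supremum $f_k$ of the numbers $\beta$ for which
$$
f-\beta=\Sigma_0+g\,\Sigma_1+\sum_iq_i\chi_i.\tag{4.1}
$$
Here $\Sigma_0,\Sigma_1$ are sums of squares of polynomials of degree at most $k$, and the $q_i$ are polynomials.

One might expect a generic input to avoid the singularities of $\mathcal S_D$. However, a cusp attracts an open set of inputs.

**Theorem 4.2 (Failure of Generic Regularity).** *There is a pattern $D$ of each kind, and a non-empty open set of full, non-singular inputs $A\in\mathcal P_D$, such that each $A$ has a unique nearest point $Z^\star\in\mathcal S_D$. For every choice of $\mathcal B$ and $\nu$, and every $b^\star$ making $(Z^\star,b^\star)$ feasible in Problem 2.2:*

*(a) there are no multipliers $\mu_i$ with $\nabla f=\sum_i\mu_i\nabla\chi_i$ at $(Z^\star,b^\star)$;*

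*(b) if $g(Z^\star,b^\star)>0$, then $f_k<\delta(A)^2$ for every $k$.*

*The open set can be chosen arbitrarily close to a fixed non-zero point of $\mathcal S_D$.*

*Proof.* Apply Theorem 3.2 to $x_2^2=x_1^3$, so that $X=\{(\tau^2,\tau^3):\tau\in\mathbb R\}$. Fix $(0,\omega_1)\in\mathcal O$ and put
$$
Z_1=\Phi(0,\omega_1),\qquad E=\nabla\Psi_1(Z_1),\qquad A_1=Z_1-\eta E,
$$
where $\eta>0$ is small. Differentiating $\Psi_1\circ\Phi=x_1$ shows that $\langle E,\partial_{x_1}\Phi\rangle=1$ at $(0,\omega_1)$, and that $E$ is orthogonal to the other partial derivatives there.

We first locate the minimizers. Any $Z\in\mathcal S_D$ at least as close to $A_1$ as $Z_1$ lies within $2\eta\|E\|$ of $Z_1$, and hence in $\Omega$. For a constant $C$ independent of small $\eta$, it satisfies
$$
0\le\Psi_1(Z)\le\langle E,Z-Z_1\rangle+C\|Z-Z_1\|^2.
$$
Consequently
$$
\|Z-A_1\|^2-\|Z_1-A_1\|^2\ge(1-2C\eta)\|Z-Z_1\|^2.
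$$
So $Z_1$ is the unique nearest point to $A_1$. By compactness, all nearest points to $A$ tend to $Z_1$ as $A\to A_1$.

Let $\varphi_A(x,\omega)=\|\Phi(x,\omega)-A\|^2$. At $(0,\omega_1)$, the function $\varphi_{A_1}$ has $x_1$-derivative $2\eta$ and $x_2$-derivative $0$. Its Hessian in $\omega$ is $2(\partial_\omega\Phi)^T\partial_\omega\Phi+O(\eta)$, which is positive definite for small $\eta$.

Fix such an $\eta$. There is a box about $(0,\omega_1)$ in $\mathcal O$, with $|x_1|\le1$, on which
$$
\partial_{x_1}\varphi_A\ge\eta,\qquad|\partial_{x_2}\varphi_A|\le\eta/2,\qquad\nabla^2_{\omega\omega}\varphi_A\succ0
$$
for all $A$ near $A_1$. Our open set consists of the full $A$ that are close enough to $A_1$ to be non-singular, to satisfy these inequalities, and to have all their nearest points come from the box.

In the box,
$$
\varphi_A(\tau^2,\tau^3,\omega)-\varphi_A(0,0,\omega)\ge\eta\tau^2/2.\tag{4.2}
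$$
Every nearest point therefore has $x=0$. Strict convexity in $\omega$ makes it unique, say $Z^\star=\Phi(0,\omega^\star)$.

By Theorem 3.2(b), $b^\star=q\,b(0,\omega^\star)$ for some $q\in\mathbb R[t]$. The entry degrees of $b$ are constant, so $q\,b(x,\omega^\star)\in\mathcal B$ for $x$ near $0$. Rescale this vector analytically in $x$ so that $\nu=1$, and call the result $\tilde b(x)$, with $\tilde b(0)=b^\star$. Then
$$
\gamma(\tau)=\big(\Phi(\tau^2,\tau^3,\omega^\star),\ \tilde b(\tau^2,\tau^3)\big)
$$
is a feasible analytic curve through $(Z^\star,b^\star)$ with $\gamma'(0)=0$.

(a) If multipliers existed, then $f-\sum\mu_i\chi_i$ would be stationary at $\gamma(0)$. This would give
$$
f(\gamma(\tau))-\delta(A)^2=O(\|\gamma(\tau)-\gamma(0)\|^2)=O(\tau^4),
$$
contrary to (4.2).

(b) Evaluating (4.1) at $\gamma(0)$ gives $f_k\le\delta(A)^2$. Suppose equality holds. Restrict (4.1) to $\gamma$, on a compact interval about $0$ where $g\circ\gamma>0$:
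$$
f\circ\gamma-\beta=\sum_{i=1}^Lu_i^2+(g\circ\gamma)\sum_{i=1}^Lv_i^2.
$$
The $u_i,v_i$ lie in the finite-dimensional space of restrictions of polynomials of degree at most $k$. The number $L$ can be taken independent of $\beta$.

As $\beta\to\delta(A)^2$, the identity bounds all $u_i,v_i$ uniformly. Passing to a subsequence gives such an identity with $\beta=\delta(A)^2$. All $u_i,v_i$ then vanish at $0$, and so do their derivatives, because $\gamma'(0)=0$. The right side is $O(\tau^4)$, again contrary to (4.2). ∎

For these inputs, the Lagrange system to which Newton's method is applied has no solution at the global minimizer. Discarding redundant equations cannot help, since it only removes gradients from (a).

Unconstrained pencils behave differently. A kernel vector $b$ of least degree $e$ has linearly independent coefficient vectors (Gantmacher, 1959, Chapter XII). Hence $\Delta\mapsto\Delta b$ maps the space of all pencils onto the vectors of degree at most $e+1$. If $\mathcal B$ is the space of vectors of degree at most $e$, the constraints then have independent gradients, and multipliers always exist at a minimizer.

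## 5. Complexity of the Distance

The class $\exists\mathbb R$ consists of the problems reducible in polynomial time to the solvability of integer polynomial systems over $\mathbb R$. It contains NP.

**Fact 5.1 (Schaefer, 2013).** *It is $\exists\mathbb R$-complete to decide whether given integer polynomials of degree at most two have a common zero in the unit ball.*

**Theorem 5.2.** *Deciding whether $\delta(A)\le\varepsilon$, for a rational $n\times n$ pencil $A$ and rational $\varepsilon\ge0$, is $\exists\mathbb R$-complete. For every fixed $c\ge1$, it is $\exists\mathbb R$-hard to distinguish $\delta(A)\le2^{-n^c}$ from $\delta(A)\ge1/2$.*

*Proof.* A singular pencil has a kernel vector of degree at most $n$, by Cramer's rule. So the kernel formulation shows membership in $\exists\mathbb R$.

For hardness, take an instance $Q_1,\dots,Q_r$ of Fact 5.1 in $p$ variables, of large bit length $L$. Put $k=\lceil(c+1)\log_2L\rceil$. Write a program with inputs $x_0,\dots,x_p,h$ that computes $\eta=h^{2^k}$ and imposes
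$$
h+h=1,\qquad x_0^2+\dots+x_p^2=\eta^2,\qquad\eta^2Q_i(x_1/\eta,\dots,x_p/\eta)=0\quad(1\le i\le r).
$$
The last expressions are quadratic forms in $(x,\eta)$. We evaluate them term by term, building their coefficients in binary. The program has length $O(L)$, and $X$ is non-empty exactly when the instance is solvable.

Take the pattern of kind (I), and let $A'$ be $Z$ evaluated at $x=0$, $h=1/2$. Then $n=O(L)$ and $\eta\le2^{-L^{c+1}}$, and $A'$ has polynomial bit length.

If $X$ is empty, then $\delta_D(A')\ge1$ by Theorem 3.2(c).

Otherwise there is a solution with $h=1/2$ and $\|x\|=\eta$. Each value that depends on $x$ is a polynomial of degree at most two in $(x,\eta)$, with coefficients summing to $2^{O(L)}$. Moving from $x=0$ to the solution therefore shows that $\delta_D(A')\le2^{O(L)}\eta$.

Finally, replace each zero coefficient of $A'$ allowed by $D$ with $\eta$. The resulting pencil $A$ is full, and $|\delta(A)-\delta_D(A')|\le\sqrt{6n}\,\eta$. For large $L$ this gives the stated gap. ∎

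## 6. Conclusions and Future Work

We have shown that entrywise degree bounds make the geometry of singular matrix polynomials as complicated as that of arbitrary integer polynomial systems. For suitable patterns, the $\mathbb R$-embedding controls the distance only with an exponentially large exponent, and regularity fails on an open set of inputs. For pencils, the associated decision problem is $\exists\mathbb R$-complete.

These are worst-case statements about the pattern, and they do not say that the patterns met in applications behave badly. A combinatorial condition on $D$ guaranteeing regularity would be useful. Our construction without zero entries needs degrees that grow with $n$, and we do not know whether bounded degree suffices there.
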